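# A Martingale Threshold for Anytime Inference in First-Order Bayesian Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior that gives positive probability to every satisfiable first-order sentence cannot be computed, so queries must be answered by successive approximation. This paper asks how steady the approximations can be made when the prior and a deterministic algorithm are both chosen freely and running time is unlimited. The language includes the symbols of arithmetic and one further predicate, and queries are measured in bits, with numerals in binary. Consider a computable sequence of revision patterns of subexponential length, and suppose the largest probability with which a martingale exhibits the $n$th pattern is $2^{-\beta n+o(n)}$. If $\beta>1$, some prior and algorithm avoid that pattern on all consistent queries of length $n$, for large $n$. If $\beta<1$, every prior and algorithm exhibit it, to any fixed tolerance, on some query of each large length. For oscillation across a rational interval $(a,b)$ the threshold is exact: a computable bound of $N(n)$ upcrossings is attainable for large $n$ if and only if $\sum_n 2^n\rho^{-N(n)}<\infty$, where $\rho=b(1-a)/(a(1-b))$. For each $\alpha<1/2$, the optimal worst-case number of revisions larger than $\varepsilon$ has order $n/\varepsilon^2$ throughout the range $2^{-\alpha n}\le\varepsilon\le1/32$. It follows that the $p$-variation of the answers can be kept linear in $n$ for $p>2$, but is exponential in the worst case for $1\le p<2$. These lower bounds require only atomic targets and one fixed finding.

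**Keywords:** anytime inference, first-order Bayesian logic, logical uncertainty, martingale, multi-entity Bayesian network, upcrossing

## 1 Introduction

A probabilistic logic with full first-order expressive power inherits the undecidability of first-order logic. Laskey (2006) responds to this difficulty in two steps. Her Theorem 6 gives a multi-entity Bayesian network (MEBN) under which every satisfiable sentence has positive probability. Her Theorem 9 asserts that situation-specific Bayesian network (SSBN) construction yields answers converging to the correct conditional probabilities.

Convergence alone tells the user of such a system very little. An answer may pass from near zero to near one and back many times while the evidence stays fixed. A computable rate of convergence is not available, since it would make satisfiability recursively enumerable. One can still hope to bound the number and size of the revisions, and a well-chosen prior might permit much better bounds than a poorly chosen one.

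This paper establishes how far such bounds can be improved. There are at most $2^n$ queries of length $n$. Imagine that each is assigned to a separate Bayesian observer, whose beliefs form a martingale as random evidence arrives. Behavior of probability well below $2^{-n}$ would be seen in none of these observers. Behavior of probability well above $2^{-n}$ would be seen in some. We show that the same threshold governs deterministic inference from a fixed finding, although the queries are logically interdependent and nothing is random.

One direction is a construction, which produces a prior together with its approximations by repeatedly maximizing a concave function. The other is a lower bound for every prior that is positive on satisfiable sentences and every algorithm converging to it. In particular, the lower bound applies to any deterministic refinement of SSBN construction that converges for such a prior. Neither direction relies on Laskey's theorems.

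Sections 2 and 3 give the logical and probabilistic definitions. Section 4 presents the construction, and Section 5 the lower bounds. Section 6 discusses earlier work, and Section 7 describes the limits of the results. The appendix contains the algorithm and the longer proofs.

## 2 First-Order Priors

Fix a countable first-order language with equality and computable syntax. It contains the symbols $0,S,+,\times$ and a unary predicate $R$, none of which has a predefined meaning.

A *prior* is a function $P$ from sentences to $[0,1]$ that equals 1 on valid sentences and is additive on mutually exclusive sentences. It extends uniquely to a probability measure on complete consistent theories. A prior is *regular* if it is positive on every satisfiable sentence.

A *query* $q=(\psi\mid\phi)$ consists of a *target* sentence $\psi$ and a *finding* sentence $\phi$. The query is *consistent* if $\phi$ is satisfiable.

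***Definition 1:*** A *reasoner* consists of a regular prior $P$ and rational *answers* $x_t(q)\in[0,1]$, for $t=0,1,\ldots$, such that:

1a. The function $(t,q)\mapsto x_t(q)$ is total and computable;

1b. For every consistent query, $x_t(\psi\mid\phi)\to P(\psi\wedge\phi)/P(\phi)$. ■

No time bound is imposed, and answers at finite times need not obey the laws of probability.

Queries are written in a computable, injective binary code with decidable range, and $|q|$ denotes code length. Lemma 9 constructs a particular satisfiable sentence $\phi^*$. For a binary string $w$, let $R_w$ be $R$ applied to the numeral of the integer with binary expansion $1w$, and put
$$q_w=(R_w\mid\phi^*).$$
We assume that numerals are coded in binary, in the sense that $|q_w|=|w|+c_0$ for a constant $c_0$. Any code can be given this property by adding one flag bit. The sharp constants below refer to this convention.

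## 3 Martingales and Revision Patterns

***Definition 2:*** A *test* is an inequality $x<\theta$ or $x>\theta$, with $\theta\in(0,1)$ rational. A *pattern* is a finite sequence of tests, and a *pattern set* is a finite set of patterns.

2a. A sequence $(x_t)$ *exhibits* a pattern of $T$ tests if there are times $t_1\le\cdots\le t_T$ such that $x_{t_k}$ passes the $k$th test. It exhibits a pattern set if it exhibits some member.

2b. It does so *within* $\delta$ if this holds after each test $x<\theta$ is relaxed to $x<\theta+\delta$, and each test $x>\theta$ to $x>\theta-\delta$.

A query exhibits a pattern set if its sequence of answers does. ■

Throughout, a martingale has finitely many steps and finitely many possible values, all in $[0,1]$.

***Definition 3:*** For a pattern set $A$, let $V_A(x)$ be the supremum, over martingales starting at $x$, of the probability of exhibiting $A$. The *martingale value* of $A$ is $V(A)=\sup_x V_A(x)$. ■

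For example, fix rationals $0<a<b<1$. The pattern of $k$ *upcrossings* repeats the pair of tests $(x<a,\ x>b)$ a total of $k$ times. By optional stopping, a martingale below $a$ later exceeds $b$ with probability at most $a/b$. One above $b$ later falls below $a$ with probability at most $(1-b)/(1-a)$. This gives a form of the inequality of Dubins (1962):
$$V(k+1\text{ upcrossings})\le\rho^{-k},\qquad \rho=\frac{b(1-a)}{a(1-b)}.\tag{1}$$

Three measures of instability will be used.

- $U_{a,b}(q)$ is the number of upcrossings of $(a,b)$ by the answers to $q$.
- $J_\varepsilon(q)$ is the number of *revisions larger than* $\varepsilon$. It is the supremum of the $k$ for which there are times $s_1<t_1\le\cdots\le s_k<t_k$ with every $|x_{t_j}(q)-x_{s_j}(q)|>\varepsilon$.
- $W_p(q)$ is the *$p$-variation*, the supremum of $\sum_j|x_{t_{j+1}}(q)-x_{t_j}(q)|^p$ over increasing sequences of times. Thus $W_1(q)$ is the total distance traveled by the answer.

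## 4 Stable Reasoners

The first result says that a union bound for martingales can be converted into a guarantee for every consistent query.

***Theorem 1:*** Let $q\mapsto A_q$ be a computable assignment of pattern sets to queries, with $\sum_qV(A_q)<1$. There are a reasoner and a constant $C$ such that, for every consistent query $q$:

(a) $q$ does not exhibit $A_q$;

(b) $J_\varepsilon(q)\le C\,(|q|+1+\log(1/\varepsilon))/\varepsilon^2$ for all $0<\varepsilon<1$. ■

The proof is in Appendix A.2. At each stage, the algorithm considers all distributions on the truth assignments it has not yet refuted. It reports the least favorable one, namely the distribution that maximizes the total martingale value of the forbidden patterns still to be completed. Reporting these answers may advance some patterns. Concavity ensures that it does not raise the maximum.

A MEBN theory allows a local probability to be computed by an algorithm that need not halt, provided its output is eventually correct (Laskey, 2006, Condition 3c). The prior of Theorem 1 needs no more computational power than this.

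***Proposition 2:*** The prior of any reasoner is the distribution of the theory of a random interpretation generated by a countable Bayesian network with auxiliary variables. The graph is computable, and each node has at most two parents and finitely many ancestors. The local probabilities are rationals computed by an algorithm whose output is eventually exactly correct. ■

## 5 Thresholds, Oscillation, and Variation

### 5.1 The Martingale Threshold

***Theorem 3:*** Let $A_1,A_2,\ldots$ be a computable sequence of pattern sets.

(a) If $\sum_n2^nV(A_n)<\infty$, there is a reasoner for which, for all large $n$, no consistent query of length $n$ exhibits $A_n$.

(b) Suppose the patterns in $A_n$ have at most $2^{o(n)}$ tests, and $V(A_n)\ge2^{-\beta n}$ for some $\beta<1$ and all large $n$. Then for every reasoner, every $\delta>0$, and all large $n$, some query $q_w$ of length $n$ exhibits $A_n$ within $\delta$. ■

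Part (a) follows from Theorem 1. Take $A_q=A_{|q|}$ for long queries and $A_q=\varnothing$ for the others.

For part (b), we use the fact that $\phi^*$ has consequences that depend on the behavior of the reasoner. Each consequence constrains the average truth-value of a large group of literals, so the answer for some member of the group must eventually move. The constraints are chosen to make most answers follow independent martingales. They are jointly satisfiable because, with positive probability, the final outcomes of those martingales satisfy all of them.

### 5.2 Oscillation

For upcrossings, both the tolerance and the gap in Theorem 3 can be removed.

***Theorem 4:*** Let $0<a<b<1$ be rational, let $\rho$ be as in (1), and let $N:\mathbb N\to\mathbb N$ be computable. Some reasoner satisfies $U_{a,b}(q)\le N(|q|)$ for all sufficiently long consistent queries if and only if
$$\sum_n2^n\rho^{-N(n)}<\infty.$$
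If the series diverges, every reasoner violates the bound on infinitely many of the queries $q_w$. ■

For the interval $(1/3,2/3)$ we have $\rho=4$. The bound $\lceil n/2+\log_2n\rceil$ is therefore attainable, and the bound $\lceil n/2+\frac12\log_2n\rceil$ is not.

The choice of prior matters greatly. A standard way to obtain a regular prior is to select a model of each satisfiable sentence and form a countable mixture of these models. Any such prior forces doubly exponential oscillation, whichever algorithm approximates it.

***Proposition 5:*** Suppose the prior of a reasoner gives positive probability to a single complete theory containing $\phi^*$. For all rational $0<a<b<1$, there are a satisfiable $\phi$ and a constant $c$ such that, for all large $n$,
$$\max_{|w|=n}U_{a,b}(R_w\mid\phi)\ge2^{2^{n-c}}.\qquad■$$

### 5.3 Small Revisions and Total Distance

Theorem 1(b) is optimal up to a constant factor, even for exponentially small revisions.

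***Theorem 6:*** For each $0<\alpha<1/2$ there is a constant $c>0$ with the following property. For every reasoner, all large $n$, and all $\varepsilon\in[2^{-\alpha n},1/32]$, some $q_w$ of length $n$ has $J_\varepsilon(q_w)\ge cn/\varepsilon^2$. ■

***Corollary 7:*** There is a reasoner such that, for each $p>2$, $W_p(q)=O(|q|+1)$ on consistent queries. For $1\le p<2$, every reasoner satisfies
$$\max_{|q_w|=n}W_p(q_w)\ge2^{(1-p/2)n-o(n)}.$$

***Proof:*** Along any increasing sequence of times, at most $J_{2^{-j}}(q)$ increments have size in $(2^{-j},2^{1-j}]$. Hence $W_p(q)\le\sum_{j\ge1}2^{(1-j)p}J_{2^{-j}}(q)$, and Theorem 1(b) gives the first claim. For the second, apply Theorem 6 and $W_p\ge\varepsilon^pJ_\varepsilon$ with $\varepsilon=2^{-\alpha n}$, and let $\alpha$ approach $1/2$. ■

In particular, under every reasoner the answer to some query of length $n$ travels a distance of at least $2^{n/2-o(n)}$ within the unit interval.

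## 6 Logical Uncertainty and Belief Revision

Probability measures on first-order sentences were studied by Gaifman (1964). Hutter, et al. (2013) use countable mixtures of interpretations to obtain priors with positivity properties, and Demski (2012) gives a prior that can be approximated in the limit. Mercier, et al. (2026) examine limit-computable priors over arithmetic and object that they come without guarantees on rates. The bounds above are guarantees of a different kind, which remain available when rates do not.

The closest earlier work is logical induction (Garrabrant, et al., 2016). A logical inductor is a computable sequence of beliefs with a coherent limit, positive on every sentence consistent with the background theory. Convergence is proved by exhibiting a trader who would profit from persistent oscillation. The authors also show that no computable convergence rate exists. Theorem 1 owes to their work the idea of defeating a summable family of bettors at once, and their method could plausibly be adapted to give a linear upper bound on upcrossings. To our knowledge, the martingale threshold, the series criterion, and the lower bounds of Section 5.3 are new. Martingale values are a form of the upper probabilities of Shafer and Vovk (2001), and their concavity is the splitting argument of Aumann and Maschler (1995).

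Counting changes of mind goes back to Putnam (1965). Kohlenbach and Safarik (2014) and Neri and Powell (2024) treat fluctuation bounds as substitutes for convergence rates. Leike and Hutter (2014) use Dubins' inequality to bound the probability of many changes of belief in one hypothesis under random data. Here the finding is fixed, and the bounds hold for all queries with certainty. The sentence $\phi^*$ is a variant of the flexible formulas of Mostowski (1961) and Kripke (1962).

The game in Appendix A.3 is related to nested convex body chasing. Bubeck, et al. (2020) prove an $\Omega(\sqrt d)$ lower bound for that problem in $\ell_1^d$, and Chen, et al. (2026) give a matching algorithm. The case $p=1$ of Corollary 7 is an analogue of their square-root bound. In our game the bodies must be convex hulls of truth assignments, and the outcome depends on the pattern traced by a single coordinate.

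## 7 Summary and Discussion

Anytime inference in first-order Bayesian logic can be given much stronger guarantees than convergence. Their limit is set by the behavior of martingales at probability $2^{-n}$. Large oscillations can be made linear in number, with an exact criterion for the attainable bounds. Small revisions necessarily accumulate to an exponential total distance.

The results have several limitations. The construction chooses its own prior and makes no claim to efficiency, so it does not bound SSBN construction on Laskey's particular prior. The lower bounds concern deterministic algorithms and worst-case queries whose finding encodes arithmetic. They do not apply to decidable fragments. Finally, no upper bound on $p$-variation is proved for $p\le2$. In particular, we do not know whether total distance $2^{n/2+o(n)}$ is attainable.

## Appendix A: Proofs and Algorithms

### A.1. Martingale Values

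For a pattern set $A$ and a number $x$, form the *residual* $A/x$ by deleting from each pattern the longest initial segment whose tests are all passed by $x$. Matching tests greedily shows that $(x,x_1,x_2,\ldots)$ exhibits $A$ exactly when $(x_1,x_2,\ldots)$ exhibits $A/x$. Every sequence exhibits the empty pattern.

***Lemma 8:*** For every pattern set $A$:

(a) For each $x$, the functions $V_A$ and $V_{A/x}$ agree on a neighborhood of $x$ in $[0,1]$.

(b) $V_A$ is the minimum of finitely many affine functions with rational coefficients, which can be computed from $A$.

***Proof:*** Tests are strict inequalities, so every $y$ near $x$ passes all the tests of $A$ that $x$ passes. For such $y$ we have $(A/x)/y=A/y$. This proves (a).

If $x$ is a convex combination of $y$ and $z$, a martingale at $x$ can move to $y$ or $z$ with the corresponding probabilities and then continue nearly optimally. Adding an initial term cannot prevent a sequence from exhibiting $A$. Hence $V_A$ is concave.

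Cut $[0,1]$ into cells at the thresholds of $A$. We show, by induction on the total number of tests, that $V_A$ is continuous and is affine on each cell with computable rational coefficients. With concavity, this gives (b).

If $A$ contains the empty pattern, then $V_A=1$. Otherwise, let $K$ be the set of points that pass the first test of no pattern. It is a closed interval, possibly empty, and its endpoints are endpoints of cells. For $x\notin K$, the residual $A/x$ has fewer tests. The residual is constant on each open cell, so (a) and the inductive hypothesis determine $V_A$ on the open cells outside $K$.

Suppose $K$ has positive length. Obtain $g$ from $V_A$ by replacing its graph over $K$ by the chord. Then $g$ is concave and $0\le g\le V_A$. Start a martingale $X$ at $x\in K$, and let $\tau$ be its first time outside $K$, or its final time if it never leaves. No pattern can begin while $X$ is in $K$, and $g=V_A$ outside $K$. Thus
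$$\Pr(X\text{ exhibits }A)\le E\,g(X_\tau)\le g(x).$$
Hence $V_A=g$ is affine on $K$.

Concavity gives continuity on $(0,1)$. If $0\notin K$, continuity at 0 follows from (a) and induction. If $0\in K$, then $K$ has positive length, $V_A$ is affine on it, and $V_A(0)=0$. The same holds at 1. The value at each endpoint of $K$ is therefore either zero or a limit of a known affine piece. This completes the induction. ■

### A.2. The Stable Inference Algorithm

***Proof of Theorem 1:*** Choose an integer $c\ge1$ with $\sum_qV(A_q)+2^{1-c}<1$. Enumerate the sentences as $\sigma_1,\sigma_2,\ldots$, and put $\kappa_k=2^{-k-c}$. Let $t_q$ be the larger of the indices of the target and the finding of $q$.

For $j\ge2$, put $M_{q,j}=2^j(2|q|+2j+c)$. Let $A_{q,j}$ consist of the patterns of $M_{q,j}+1$ upcrossings of the intervals
$$(l2^{-j},(l+1)2^{-j}),\qquad 1\le l\le2^j-2.\tag{2}$$
Each interval has $\rho\ge1+2^{-j}$, and so $\rho^{2^j}\ge2$. By (1) and a union bound, $V(A_{q,j})\le4^{-|q|}2^{-j-c}$. Consequently,
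$$\sum_k\kappa_k+\sum_qV(A_q)+\sum_{q,j}V(A_{q,j})<1.\tag{3}$$

A *requirement* is a query together with a pattern set, called its *state*. Stage $t=1,2,\ldots$ has four steps.

1. *Deduction.* Let $\Omega_t$ be the set of truth assignments to $\sigma_1,\ldots,\sigma_t$ of which no initial segment has been refuted in the first $t$ steps of a fixed complete proof search.

2. *Activation.* Activate the requirement $(q,A_q)$ if $t=t_q$, and the requirement $(q,A_{q,j})$ if $t=t_q+j$. Only finitely many requirements are active.

3. *Maximization.* Find a distribution $P_t$ on $\Omega_t$ that maximizes
$$F(\mu)=\sum_{k\le t}\min\{\mu(\sigma_k),\kappa_k\}+\sum_{((\psi\mid\phi),\,B)\text{ active}}\mu(\phi)\,V_B\big(\mu(\psi\mid\phi)\big).$$
A term of the second sum is zero when $\mu(\phi)=0$.

4. *Updating.* In each active requirement with $P_t(\phi)>0$, replace the state $B$ by $B/P_t(\psi\mid\phi)$.

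The answer $x_t(q)$ is $P_{t_q+t}(\psi\mid\phi)$, or zero if this is undefined.

By Lemma 8(b), each term of $F$ is nonnegative and is a minimum of finitely many rational affine functions of $\mu$. So $F$ is concave, and Step 3 is a rational linear program.

We claim that $\max F$ never exceeds the part of the sum (3) contributed by the indices $k\le t$ and by the initial states of the active requirements. In particular, $\max F<1$. Steps 1 and 2 preserve the claim, because restriction maps $\Omega_t$ into $\Omega_{t-1}$ and each new term is at most its contribution to (3).

Before treating Step 4, we show that for $k\le t$,
$$P_t(\sigma_k)\ge\kappa_k\quad\text{whenever some }\omega\in\Omega_t\text{ makes }\sigma_k\text{ true}.\tag{4}$$
If not, mix $P_t$ with the point mass at $\omega$, giving the latter a small weight $\eta$. By concavity and nonnegativity, every term retains at least $1-\eta$ times its value. The term for $\sigma_k$ gains a further $\eta$. The new value is at least $(1-\eta)F(P_t)+\eta>F(P_t)$, a contradiction.

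By (4), each active requirement either has $P_t(\phi)>0$ or contributes zero for every $\mu$. In the first case, $\mu(\psi\mid\phi)$ is continuous near $P_t$. Lemma 8(a) therefore shows that Step 4 leaves $F$ unchanged on a neighborhood of $P_t$. So $P_t$ is a local maximizer of the updated function, and by concavity a global one. The maximum is unchanged, which proves the claim.

Now let $q$ be consistent. Some member of each $\Omega_t$, $t\ge t_q$, makes $\phi$ true, so the requirements for $q$ are updated at every stage from their activation. Suppose the answers from that stage on exhibited the initial state of one of them. Its state would eventually contain the empty pattern, and its term would equal $\mu(\phi)$. A point mass making $\phi$ true would then give $F\ge1$, which is impossible. This proves (a). It also shows that $(x_t(q))_{t\ge j}$ does not exhibit $A_{q,j}$.

Given $\varepsilon$, take the least $j$ with $2^{1-j}\le\varepsilon$. At most $j$ of the revisions counted by $J_\varepsilon$ begin before time $j$. Each of the others strictly crosses one of the intervals (2). From time $j$ on, each interval has at most $M_{q,j}$ upcrossings, and hence at most $M_{q,j}+1$ downcrossings. Therefore
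$$J_\varepsilon(q)\le j+2^j(2M_{q,j}+1).$$
Since $2^j<4/\varepsilon$, this proves (b). It also shows that the answers converge.

It remains to identify the limit. For each $k$ and all large $t$, every member of $\Omega_t$ restricts to a satisfiable assignment on $\sigma_1,\ldots,\sigma_k$. Taking a valid finding, we see that $P(\psi)=\lim_tP_t(\psi)$ exists and is a prior. It is regular by (4). The answers to each consistent query thus converge to $P(\psi\wedge\phi)/P(\phi)$. ■

### A.3. A Universal Finding

A *clause* is a finite disjunction of literals $R_w$ or $\neg R_w$.

***Lemma 9:*** There is a satisfiable sentence $\phi^*$ with the following property. Suppose a program, on each input string $u$, enumerates a propositionally satisfiable set $\Gamma_u$ of clauses in the atoms $R_w$ with $w$ extending $u$. Then $\phi^*$ entails $\Gamma_u$ for some $u$.

***Proof:*** Run all programs in parallel, giving program $e$ the input $1^e0$. Accept a clause from program $e$ if its strings extend $1^e0$ and it is propositionally consistent with the clauses already accepted from $e$. The set $\Gamma$ of accepted clauses is recursively enumerable. Different programs use disjoint atoms, so $\Gamma$ is satisfiable by compactness. A program satisfying the hypothesis has all its clauses accepted.

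Code each clause by an integer exceeding the integers named in it. Let $\gamma(k)$ be a $\Sigma_1$ formula defining the codes of $\Gamma$. Let $\mathit{Pos}(k,z)$ and $\mathit{Neg}(k,z)$ represent, in Robinson's finitely axiomatized arithmetic $\mathsf Q$, positive and negative occurrence of $R(z)$ in clause $k$. Let $\phi^*$ be the conjunction of $\mathsf Q$ with
$$\forall k\,\Big(\gamma(k)\Rightarrow\exists z\le k\,\big((\mathit{Pos}(k,z)\wedge R(z))\vee(\mathit{Neg}(k,z)\wedge\neg R(z))\big)\Big).$$
This holds in the natural numbers when $R$ is given by an assignment satisfying $\Gamma$. The theory $\mathsf Q$ proves all true $\Sigma_1$ sentences, decides $\mathit{Pos}$ and $\mathit{Neg}$ on numerals, and reduces an existential quantifier bounded by a numeral to a finite disjunction. Hence $\phi^*$ entails every clause of $\Gamma$. ■

***Definition 4:*** A *revision game* is given by a finite set $I$ and a pattern set $B_i$ for each $i\in I$. Arbitrary rational thresholds are allowed.

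4a. *Challenger* successively names nonempty sets $S_1\supseteq S_2\supseteq\cdots$ in $\{0,1\}^I$.

4b. After each $S_k$, *Responder* replies with a point $y$ in its convex hull.

4c. Challenger wins if, for some $i$, the $i$th coordinates of the replies exhibit $B_i$. ■

Only the *type* of a reply matters, that is, which tests of each $B_i$ its $i$th coordinate passes. The types available in a convex hull can be computed by linear programming. A position consists of the current set and the residual pattern sets, so this is a reachability game on a finite graph. One player has a winning strategy, and both the winner and a strategy can be computed. To show that Challenger wins, it therefore suffices to defeat each fixed deterministic strategy of Responder.

***Lemma 10:*** Suppose a program, on each input $u$, enumerates revision games whose index sets are pairwise disjoint sets of extensions of $u$. For every reasoner there is a $u$ such that, in each of these games won by Challenger, some index $w$ has $q_w$ exhibiting $B_w$.

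***Proof:*** Define a second program that, on input $u$, plays a winning strategy in each game won by Challenger, all in parallel. When the strategy names $S$, the program outputs clauses stating that $(R_w)_{w\in I}$ lies in $S$. It then searches for a time $t$, later than all times already used in this game, and a type available in the convex hull of $S$, such that the answers $x_t(q_w)$ pass every test passed by that type. It supplies this type as Responder's reply.

The output is satisfiable, because the index sets are disjoint and the sets named in each game are nested and nonempty. Take the $u$ given by Lemma 9. For each $S$ named, $\phi^*$ entails that $(R_w)_{w\in I}$ lies in $S$. The limit vector $(P(R_w\mid\phi^*))_{w\in I}$ therefore lies in the convex hull of $S$. Since tests are strict, the answers eventually pass every test that this vector passes. Thus every search ends and every play reaches a win. The answers at the selected times exhibit the winning pattern. ■

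### A.4. Forcing Replies to Follow Martingales

***Lemma 11:*** Fix a strategy of Responder. Let $(Z^i_1,\ldots,Z^i_L)$, for $i\in I$, be independent martingales, and let each sign $s^i_r\in\{-1,1\}$ be determined by $Z^i_1,\ldots,Z^i_r$. Let $\delta_r,\eta_r\in(0,1)$ with $\sum_r\eta_r\le1/4$, and put
$$D_r=\big\lceil\delta_r^{-2}\ln(1/(\delta_r\eta_r))\big\rceil.$$
There are *exceptional sets* $E_r\subseteq I$, with $|E_r|\le D_r$ and $E_r$ determined by the martingales up to step $r$, for which the following has probability at least $3/4$. There is a legal play against the strategy, divided into consecutive rounds $1,\ldots,L$, such that for each $r$ and each $i\notin E_r$, some reply $y$ in round $r$ satisfies
$$s^i_r\,(y_i-Z^i_r)>-\delta_r.\tag{5}$$

***Proof:*** Begin round $r$ with $H=I$. While $|H|>D_r$, Challenger intersects the current set, initially $\{0,1\}^I$, with
$$\Big\{\omega:\ \sum_{i\in H}s^i_r(\omega_i-Z^i_r)>-\delta_r|H|\Big\}.\tag{6}$$
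If the result is empty, the play is abandoned, and this and all later exceptional sets are taken to be empty. Otherwise Challenger names the result. The reply also satisfies the inequality in (6), so (5) holds for some $i\in H$. Remove all such indices from $H$. At the end of the round, put $E_r=H$.

To bound the probability of abandonment, extend each martingale independently by a final bit $Z^i_{L+1}$ of conditional mean $Z^i_L$. Condition on all the martingales up to step $r$. This fixes every constraint of round $r$, while the final bits remain independent with means $Z^i_r$. By the inequality of Hoeffding (1963), they violate a constraint with $|H|=m$ with probability at most $e^{-2\delta_r^2m}$. The sizes $m$ within a round are distinct, so the probability of any violation in round $r$ is at most
$$\sum_{m>D_r}e^{-2\delta_r^2m}\le\frac{e^{-2\delta_r^2D_r}}{2\delta_r^2}\le\eta_r.$$
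With probability at least $3/4$ the final bits satisfy every constraint, and then no intersection is empty. ■

### A.5. Proofs of the Lower Bounds

For a given $u$, let $I_n$ be the set of extensions $w$ of $u$ with $|q_w|=n$. For large $n$ it has $2^{n-|u|-c_0}$ elements. Each proof specifies games for Lemma 10, fixes a strategy of Responder, and applies Lemma 11. We also use the following consequence of Chebyshev's inequality: a sum of independent indicators with mean $\lambda\ge16$ exceeds $\lambda/2$ with probability at least $3/4$.

***Proof of Theorem 3(b):*** We may assume that $\delta\in(0,1)$ is rational. Use one game on each $I_n$, with every $B_w$ equal to $A_n$ relaxed by $\delta$. It suffices to show, for each $u$, that Challenger wins for all large $n$.

Choose a martingale $X$ that exhibits $A_n$ with probability at least $2^{-\beta n-1}$. Put $\tau_0=0$. Let $\tau_{j+1}$ be the first later time at which $X$ differs from $X_{\tau_j}$ by at least $\delta/2$, and call this a *jump*. If there is no such time, let $\tau_{j+1}$ be the final time.

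Martingale increments are orthogonal, so the conditional expected number of jumps after any $\tau_j$ is at most $4/\delta^2$. With $m=\lceil8/\delta^2\rceil$, the conditional probability of $m$ further jumps is at most $1/2$. Hence $mn$ jumps occur with probability at most $2^{-n}$. Call a run *good* if it exhibits $A_n$ and has fewer than $mn$ jumps. For large $n$, a run is good with probability at least $2^{-\beta n-2}$.

Let $T=2^{o(n)}$ be a positive integer bounding the pattern lengths. Give each index an independent copy of $X$. Its martingale $Z$ lists $X_{\tau_0},\ldots,X_{\tau_{mn-1}}$, holding each value for a block of $2T$ rounds with alternating signs. Take $L=2Tmn$, $\delta_r=\delta/2$, and $\eta_r=1/(4L)$.

The exceptional sets contain $2^{o(n)}$ indices in all. The expected number of good indices is at least $2^{(1-\beta)n-O(1)}$. So with positive probability the play is legal and some good index is never exceptional.

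Suppose the run of this index passes the $k$th test of its pattern at time $t_k$. Let $j_k$ be the number of jumps up to that time, so that $|X_{t_k}-X_{\tau_{j_k}}|<\delta/2$. One of rounds $2k-1$ and $2k$ of block $j_k$ has the sign appropriate to the test. By (5), a reply in that round passes the relaxed test. These rounds increase with $k$, so Challenger wins. ■

***Proof of Theorem 4:*** If the series converges, apply (1) and Theorem 3(a).

For the converse, we find an integer $C^*$, depending only on $a$ and $b$, with the following property. If each $B_i$ is the pattern of $k_i\ge1$ upcrossings and
$$\sum_{i\in I}\rho^{-k_i}\ge C^*,\tag{7}$$
then Challenger wins. This suffices. Put $k_w=N(|q_w|)+1$. If the series diverges, the sets $I_n$ can be grouped computably into infinitely many disjoint finite sets satisfying (7), and Lemma 10 gives a violation in each.

Divide the play into cycles, numbered downward from $\max_ik_i$ to 1. Cycle $h$ has a *low* round with sign $-1$, followed by a *high* round with sign $+1$. Index the parameters of Lemma 11 by cycle, and set
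$$\delta_h=\frac{\min(a,1-b)}{2h^2},\qquad\eta_h=\frac1{16h^2},\qquad a_h=a-\delta_h,\qquad b_h=b+\delta_h.$$
Then $\sum_h2\eta_h<1/4$ and $D_h=O(h^4\log(h+1))$.

The martingale $Z^i$ equals $a_{k_i}$ up to and including the low round of cycle $k_i$. Afterward it moves as follows, with 0 and 1 absorbing.

- From $a_h$ in the low round of cycle $h$, it moves to $b_h$ with probability $a_h/b_h$, and otherwise to 0.
- From $b_h$ in the high round of cycle $h>1$, it moves to $a_{h-1}$ with probability $(1-b_h)/(1-a_{h-1})$, and otherwise to 1.

An index *survives* if it is never absorbed. From the value $a_h$ in the low round of cycle $h$, the probability of survival is
$$\pi_h=\prod_{l=1}^h\frac{a_l}{b_l}\ \prod_{l=2}^h\frac{1-b_l}{1-a_{l-1}}.$$
Because $\sum_h\delta_h<\infty$, there is a constant $c>0$ with $c\rho^{-h}\le\pi_h\le\rho^{1-h}$ for all $h$. Under (7), the expected number $\lambda$ of survivors is at least $cC^*$.

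Call a survivor $i$ *spoiled* if it is exceptional in a round of some cycle $h\le k_i$. The exceptional set of such a round is determined by the history through that round. Given this history, an index with $k_i\ge h$ survives with probability at most $\rho^{2-h}$. The expected number of spoiled survivors is therefore at most
$$\Lambda=\sum_{h\ge1}2D_h\rho^{2-h}<\infty.$$

Choose $C^*$ with $cC^*\ge\max(16,8\Lambda)$. Each of the following events has probability at least $3/4$: the play is legal; more than $\lambda/2$ indices survive; fewer than $\lambda/2$ are spoiled. The last follows from Markov's inequality. Hence some legal play has an unspoiled survivor $i$. By (5), its replies fall below $a$ and then rise above $b$ in each of the last $k_i$ cycles. Challenger wins. ■

***Proof of Theorem 6:*** By increasing $\alpha$, we may assume that it is rational. Put $\ell=\lfloor(1-2\alpha)n/12\rfloor$. For large $n$, and for each power of two $m$ with $16\le m\le2^{\alpha n}$, reserve a separate set of $\lfloor|I_n|/n\rfloor$ indices in $I_n$. Put $L=\ell m^2$.

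In the game on this set, each $B_w$ consists of all concatenations of $L/16$ pairs of tests. Each pair consists of $x<\theta$ and $x>\theta+1/(2m)$, in either order, where $\theta\in(0,1)$ is a multiple of $1/(4m)$ that may vary from pair to pair.

Let $Z^i_r$ be the position after $r$ steps of a symmetric random walk that starts at $1/2$, has steps $\pm1/m$, and is absorbed at 0 and 1. Let $s^i_r$ be the direction of step $r$, or $+1$ after absorption. Each step multiplies the expectation of $\sin(\pi Z^i_r)$ by $\cos(\pi/m)$. The probability of being unabsorbed after $L$ steps is therefore at least
$$E\sin(\pi Z^i_L)=\cos^L(\pi/m)\ge e^{-6\ell}.$$

Group the $L$ coin tosses driving the walk into consecutive pairs, and call a pair a *turn* if its tosses differ. By Hoeffding's inequality, there are fewer than $L/8$ turns with probability at most $e^{-L/16}\le e^{-16\ell}$. Call an index *good* if it is unabsorbed and has at least $L/8$ turns. This has probability at least $e^{-6\ell}/2$.

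Take $\delta_r=1/(4m)$ and $\eta_r=1/(4L)$. Every $D_r$ then equals the same number $D=O(n2^{2\alpha n})$. The expected number of good indices, divided by $D$, is at least a constant times
$$n^{-2}\,(2/\sqrt e)^{(1-2\alpha)n},$$
which tends to infinity uniformly in $m$. So for large $n$, some legal play has at least $16D$ good indices.

Since $\sum_r|E_r|\le LD$, one of these indices is exceptional in at most $L/16$ rounds. At least $L/16$ of its turns contain no exceptional round. In such a turn, up to $z$ and back, (5) gives a reply above $z-1/(4m)$ and then a reply below $z-3/(4m)$. A downward turn is symmetric. Thus Challenger wins.

By Lemma 10, for all large $n$ and each such $m$, some $q_w$ of length $n$ has $J_{1/(2m)}(q_w)\ge\ell m^2/16$. Given $\varepsilon$, take the largest power of two $m\le1/(2\varepsilon)$. It lies in the required range and exceeds $1/(4\varepsilon)$. Hence $J_\varepsilon(q_w)\ge\ell/(256\varepsilon^2)$. ■

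***Proof of Proposition 5:*** Let $\mathcal T$ be the complete theory. The events defined by longer and longer conjunctions of its sentences decrease to $\{\mathcal T\}$. We can therefore choose $\phi\in\mathcal T$ with $P(\{\mathcal T\}\mid\phi)>\max(b,1-a)$. The answers to $(R_w\mid\phi)$ are eventually above $b$ if $R_w\in\mathcal T$, and eventually below $a$ otherwise.

On input $u$, run the following procedure in parallel for each $n\ge|u|$. Let $I$ consist of the $d=2^{n-|u|}$ extensions of $u$ of length $n$, and start with $S=\{0,1\}^I$. Wait for a new time at which all $d$ answers lie outside $[a,b]$ and the vector indicating which exceed $b$ belongs to $S$. Record this vector. If $|S|>1$, delete it from $S$, output the clause excluding it, and repeat.

The output is satisfiable. For the $u$ given by Lemma 9, the vector of truth-values in $\mathcal T$ is never deleted, so every wait ends. All $2^d$ vectors are thus recorded. Some coordinate changes at least $(2^d-1)/d$ times, and for large $d$ it makes at least $2^{d/2}$ upcrossings. ■

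### A.6. Network Representation

***Proof of Proposition 2:*** With an oracle for the halting problem, we can decide satisfiability and compute $P$ to any precision. For a satisfiable assignment $h$ to $\sigma_1,\ldots,\sigma_{k-1}$, put $z_1=P(\sigma_k\mid h)$. By regularity, the oracle decides whether $z_1$ is 0 or 1. If it is, put $c_j=z_1$ for all $j\ge1$. Otherwise, successively find rationals $c_j\in(0,1)$ with $z_{j+1}=2z_j-c_j\in(0,1)$. In both cases, $z_1=\sum_j2^{-j}c_j$. For unsatisfiable $h$, put $c_j=0$. By the limit lemma, an algorithm without an oracle, given $h$ and $j$, eventually settles on $c_j$.

Take independent roots $G_k$ with $\Pr(G_k=j)=2^{-j}$. Let $H_0$ be the empty assignment. The node $H_k$ has parents $H_{k-1}$ and $G_k$. When these equal $h$ and $j$, it extends $h$ by making $\sigma_k$ true with probability $c_j$. The nodes $H_k$ generate a complete theory with distribution $P$.

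Henkin's construction computes a model from this theory. It settles the sentences of the language with witness constants one at a time, each by a question to the theory that is determined by the earlier answers. Represent each entity by the first constant naming it. The representative of a function value then comes no later than the corresponding witness constant. So domain membership, and the value of each symbol at given arguments, depend on a computably bounded initial segment of the theory. Make each of these random variables a deterministic child of the corresponding $H_k$, with value $\bot$ where it is undefined. The resulting network has the stated properties. ■
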